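# How Often Does a Helpful Poll Hear the Truth?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The opinion poll of Jurca and Faltings pays for matching answers in inverse proportion to a public histogram. Its agents sometimes lie, but their lies move the histogram until honesty is an equilibrium again. We ask how often honest rounds then occur. We consider $N$ answers, $m$ agents per round, symmetric pure strategies, and Bayesian agents with a smooth positive common prior.

First, for almost every true distribution, an equilibrium whose histogram converges to that distribution is honest either in almost all rounds or in almost none. The long-run honest fraction is $1-O(m^{-1/2})$ or $O(m^{-(1-1/N)})$. Second, in a convergent helpful equilibrium, one dishonest round near the start selects the second alternative with probability tending to one as $m$ grows. Third, the exponent $1-1/N$ is attained for most true distributions. Finally, if the histogram counts a unanimous round as half a vote, there is a strict equilibrium whose long-run fraction of dishonest rounds is exponentially small in $m$.

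## 1. INTRODUCTION

A poll about a hypothetical event cannot check its answers against an outcome. Peer prediction [8] compares them with each other, but requires the principal to know the beliefs of the agents.

Jurca and Faltings avoid this requirement by publishing the running result of the poll, first for two answers [4] and then for any number [5]. An agent who matches a peer is paid the inverse of the published frequency of her answer. If the published frequencies are close to the common belief, honesty is an equilibrium. Otherwise the agents can report an under-represented answer, which brings the two closer. This is called *helpful reporting*. Faltings, Jurca and Radanovic [3] develop the payment rule as the Peer Truth Serum and prove convergence for agents whose priors are informed, in the sense that they point from the histogram towards the truth.

These results concern the limit of the poll. Only honest rounds teach the agents anything, and the discussion in [5] observes that such a round may occur just once in every $k$. To our knowledge, $k$ has not been determined. The closest quantitative work is by Radanovic and Faltings [9], who obtain a logarithmic number of lies with a different mechanism. It searches a sufficiently fine grid of payments for agents who do not learn from each other.

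One might expect lying to be a start-up cost that disappears once the histogram has caught up with the prior. We show that it is typically permanent. Lies stay in the histogram and make it heavier than the evidence behind it. After the next honest round, beliefs move further than the histogram does, and new lies must close the distance. These come in blocks of $m$ votes, and they must bring $N$ counts into a narrow range simultaneously.

This paper has four main results, for smooth positive priors and symmetric pure strategies. First, for almost every true distribution, the honest fraction of a convergent equilibrium is close to one or is $O(m^{-(1-1/N)})$ (Section 4.1). Second, for large $m$, an early lie almost always puts a convergent helpful equilibrium in the second case (Section 4.2). Third, a natural helpful strategy meets this bound for most distributions, so that after an early lie
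$$k\asymp m^{1-1/N}.$$
When the true frequencies satisfy an integer relation, the same strategy has $k\asymp m$ instead (Section 4.3). Finally, a change in how votes are counted removes almost all of the loss for this strategy (Section 5).

## 2. THE SETTING

A principal (he) asks a question with answers $A=\{1,\dots,N\}$, $N\ge2$. The population profile $\omega$ lies in the open simplex $\Delta$. In every round, $m\ge2$ new agents receive independent opinions with distribution $\omega$. The agents share a prior density $p$, unknown to the principal, which is **positive and continuously differentiable on $\Delta$**. Every Dirichlet prior qualifies. We write $P_\omega$ for probability given the true profile, and $w$ for a generic profile.

After round $t$ the principal publishes the histogram $R^t$ of all reports, starting from a positive integer vector $R^0$. For a vector $R$, let $|R|=\sum_a|R_a|$, $\bar R=R/|R|$ and $R(S)=\sum_{a\in S}R_a$. An agent (she) who reports $a$ is compared with another agent of the same round. She receives $1/\bar R_a$ if they match and zero otherwise.

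The strategy of round $t$ is a map $s_t:A\to A$ determined by the public history. The agents update $p$ by Bayes' law. With expectations under the current posterior, let
$$\Pr[a]=E[w_a],\qquad \Pr[b|a]=E[w_aw_b]/E[w_a].$$
The strategies form an *equilibrium* if, in every round and for every $a$, the report $c=s_t(a)$ maximizes $\Pr[s_t^{-1}(c)|a]/R_c$. It is *strict* if the maximizer is always unique. It is *accurate* if $\bar R^t\to\omega$ almost surely when $\omega$ is drawn from $p$.

A round is *honest* if $s_t$ is the identity and *pooled* if $s_t$ is constant. Pooling is always a strict equilibrium of the round. We study
$$\phi_t=\text{the fraction of honest rounds among the first }t,$$
and we write $\Lambda=m^{1-1/N}$ and $\omega_{\min}=\min_a\omega_a$.

**Definition 1.** An equilibrium is *weakly helpful* if every round is either honest or has a strategy $s_t$ that is not onto.

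This is the only feature of helpfulness that we need. The helpful strategies of [5] never report $a$ when $\bar R_a>\Pr[a]+\varepsilon_1$. They are truthful when every $\bar R_a$ lies between $\Pr[a]-\varepsilon_2$ and $\Pr[a]+\varepsilon_1$, where $\varepsilon_2=(N-1)\varepsilon_1$. If all answers are reported, the upper bounds hold, and they imply the lower bounds. Thus, boundary ties aside, these strategies satisfy Definition 1, however the thresholds vary over time.

## 3. TRUTHFUL REPORTING

Let $u_a=E[w_a^2]^{1/2}$ and $\gamma_{ab}=u_au_b/E[w_aw_b]$. Honesty is an equilibrium of the current round exactly when
$$\frac{R_a/u_a}{R_b/u_b}\le\gamma_{ab}\qquad\text{for all }a\ne b, \tag{1}$$
and it is strict when all the inequalities are strict. The Cauchy–Schwarz inequality gives $\gamma_{ab}>1$, so honesty is strict whenever $R$ is nearly proportional to $u$. This observation is due to Kamble et al. [6]; see also [9, Proposition 1].

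Summing $\Pr[b|a]\bar R_a\le\Pr[a|a]\bar R_b$ over $b$ gives a necessary condition for honesty:
$$\bar R_a\le\Pr[a|a]\qquad\text{for all }a. \tag{2}$$

As the agents learn, their beliefs look like honest counts plus a fixed offset. We prove this by the usual integration by parts of Stein's identity.

**Lemma 1.** *For every $\omega$ there is a vector $\sigma$ with $\sum_a\sigma_a=0$ and the following property. If the posterior is proportional to $p(w)w^x$, where $n=|x|\to\infty$ and $x/n\to\omega$, then*
$$n\Pr[b]=x_b+\sigma_b+o(1),\qquad (n+1)\Pr[b|a]=x_b+\sigma_b+1_{a=b}+o(1).$$

*Proof.* The likelihood is proportional to $\exp(-n\,\mathrm{KL}(x/n\,\|\,w))$. For large $n$, the divergence is at least some $c>0$ outside a given neighborhood of $\omega$, and at most $c/2$ on a smaller neighborhood. The posterior mass outside any neighborhood is therefore exponentially small.

Let $e_b$ be the $b$-th unit vector. The field $V_b(w)=w_b(e_b-w)$ is tangent to $\Delta$ and satisfies $V_b\cdot\nabla w^x=(x_b-nw_b)w^x$. Take a smooth function $\chi$, compactly supported in $\Delta$ and equal to one near $\omega$. Integration by parts gives
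$$n\Pr[b]-x_b=E\big[\mathrm{div}(\chi pV_b)/p\big]+E\big[(1-\chi)(nw_b-x_b)\big].$$
The first integrand is bounded and continuous, so its expectation tends to its value $\sigma_b$ at $\omega$. The second term tends to zero. Summing over $b$ gives $\sum_b\sigma_b=0$. Replacing $x$ by $x+e_a$ gives the second formula. ∎

Put $v=\sqrt{n(n+1)}\,u$. We have $u_a^2=\Pr[a]\Pr[a|a]$ and $\gamma_{ab}^2=\Pr[a|a]\Pr[b|b]/(\Pr[b|a]\Pr[a|b])$, so the lemma gives
$$v_a=x_a+\sigma_a+\tfrac12+o(1),\qquad \gamma_{ab}=1+\frac{1/\omega_a+1/\omega_b+o(1)}{2n}>1+\frac1n. \tag{3}$$
It also gives the posterior variance of $w_a$ as $(1+o(1))\,\omega_a(1-\omega_a)/n$. In a poll of honest and pooled rounds, $1/\phi_t$ is thus asymptotically the factor by which lying inflates the variance.

**Definition 2.** The *corrective strategy* is honest whenever honesty is a strict equilibrium. Otherwise it pools on an answer $b$ that minimizes $R_b/u_b$.

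This strategy is a strict equilibrium and is weakly helpful. It never reports an answer with $\bar R_b>\Pr[b|b]$: in honest rounds this is (2), and in pooled rounds $\bar R_b\le u_b/|u|\le u_b\le\Pr[b|b]$. It is also honest near $\bar R=\Pr[\cdot]$ whenever the current beliefs satisfy the assumption $\Pr[a|a]>\Pr[a|b]$ of [5].

**Lemma 2.** *For every $\omega$, the corrective strategy almost surely has infinitely many honest rounds, and $\bar R^t\to\omega$.*

*Proof.* Consider the numbers $R_a/u_a$. Pooling leaves $u$ fixed and raises the smallest of them by a bounded amount. Under indefinite pooling their range would stay bounded while their sum diverged, so (1) would eventually hold strictly. Hence honest rounds recur, every $R_a$ diverges, and $u\to\omega$.

At the start of an honest round, the ratio of the largest number to the smallest is $1+o(1)$, by (1) and (3). The honest round changes this ratio by a factor $1+o(1)$. A pooled round on $b$ leaves it below the larger of its old value and $1+m/R_b$. The ratio therefore tends to one. ∎

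## 4. THE FREQUENCY OF HONEST ROUNDS

We first consider play that consists of honest and pooled rounds. Let $y_j$ be the vector of counts in the $j$-th honest round, and let $x_j=y_1+\dots+y_j$. The strategy of a round is fixed before its opinions are drawn, so we may take the $y_j$ to be an infinite sequence of independent multinomial vectors.

Let $\ell_j$ be the number of pooled rounds before honest round $j+1$. Set $\ell_j=\infty$ if that round never comes, or if it is preceded by a round that is neither honest nor pooled. Then $\ell_j$ is nondecreasing and is determined by $y_1,\dots,y_j$. Put $\rho_j=\ell_j/j$. When all $\ell_j$ are finite,
$$\limsup\phi_t=\frac1{1+\liminf\rho_j},\qquad \liminf\phi_t=\frac1{1+\limsup\rho_j}. \tag{4}$$

### 4.1 A gap

For honesty to resume, the pooled rounds must reproduce the proportions of the honest reports almost exactly. They can only produce proportions on a grid, and a fresh multinomial sample is unlikely to land near that grid.

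For integers $j,\ell\ge1$, put $n=jm$, $\rho=\ell/j$, $z=m\ell+|R^0|-1$, and
$$D=\frac{(n+1)m}{z},\qquad \theta_a=\frac{(n+1)R^0_a-(n+1+z)\sigma_a}{z}.$$
Let $E(j,\ell)$ be the event that every $x_{j,a}$ is within $4N(1+1/\rho)$ of the progression $\theta_a+D\mathbb Z$.

**Lemma 3.** *Almost surely, for all large $j$, the event $E(j,\ell_j)$ occurs if $1\le\ell_j<\infty$. Moreover, if $jm\ge|R^0|$, then*
$$P_\omega\big(E(j,\ell)\mid y_1,\dots,y_{j-1}\big)\le C_0\Big[\Big(1+\frac1\rho\Big)\Big(\frac1{\sqrt m}+\frac\rho m\Big)\Big]^{N-1}, \tag{5}$$
*where $C_0$ depends only on $\omega$.*

*Proof.* At the start of honest round $j+1$ we have $R=R^0+x_j+mq$, where $q_a$ counts the rounds pooled on $a$. Also $|R|=n+1+z$, with $\ell=\ell_j$.

Let $\eta_a=(n+1)\bar R_a-x_{j,a}-\sigma_a$. By (2) and Lemma 1, $\eta_a\le2$ for large $j$. Since $\sum_a\eta_a=1$, we get $|\eta_a|\le2N$. Solving for $x_{j,a}$ gives
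$$x_{j,a}=Dq_a+\theta_a-\eta_a|R|/z, \tag{6}$$
and $|R|/z\le1+2/\rho$. This proves the first claim.

Let $Y_a$ be independent Poisson variables with means $m\omega_a$. The law of $y_j$ is that of $Y$ conditioned on $|Y|=m$. Both $P(|Y|=m)$ and the largest atom of each $Y_a$ have order $m^{-1/2}$. Hence
$$\text{the law of }(y_{j,a})_{a<N}\text{ is at most }C\text{ times the law of }(Y_a)_{a<N}. \tag{7}$$
For any $r\ge1$, $D>0$ and real $\theta$, we also have
$$P\big(\mathrm{dist}(Y_a,\theta+D\mathbb Z)\le r\big)\le Cr\,(m^{-1/2}+1/D). \tag{8}$$
To see this, cut the integers into blocks of $\lceil D\rceil$ points, starting at the mode of $Y_a$. Each block has at most $4r$ points within $r$ of the progression. By unimodality, the largest atom of a block is at most the average atom of the adjacent block nearer the mode, except for the two central blocks. The largest atoms of the blocks thus sum to at most $Cm^{-1/2}+1/D$.

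Finally, $jm\ge|R^0|$ gives $1/D\le(\rho+1)/m$, and (5) follows. ∎

The next lemma turns long waits for single honest rounds into a bound on $\rho_j$.

**Lemma 4.** *Let $0<r_1<r_2$, and let $G\ge2r_2$ be an integer. Let $B_j$ be events determined by $y_1,\dots,y_j$, with conditional probability at most $1/2$ given $y_1,\dots,y_{j-1}$ for large $j$. Suppose that almost surely, for all large $j$, the event $B_j$ occurs whenever $\rho_j\in[r_1,r_2]$ and $\ell_j<\ell_{j-1}+G$. Then, almost surely, $\limsup\rho_j>r_1$ implies $\liminf\rho_j\ge r_2$.*

*Proof.* We may assume that all $\ell_j$ are finite. By the strong law for bounded martingale differences, at most $(j-i)/2+o(j)$ of the events $B_{i+1},\dots,B_j$ occur, uniformly in $i<j$. So if $i$ is large and $\rho_{i+1},\dots,\rho_j\in[r_1,r_2]$, then
$$\ell_j\ge\ell_i+r_2(j-i)-o(j). \tag{9}$$

Choose $r'$ with $r_1<r'<\min(r_2,\limsup\rho_j)$, and a large $j_0$ with $\rho_{j_0}\ge r'$. We show by induction that $\rho_j\ge r_1$ for all $j\ge j_0$. Suppose this holds up to $j$, and let $i$ be the last index in $[j_0,j]$ with $\rho_i\ge r'$. Then (9) gives $\ell_{j+1}\ge r'j-o(j)\ge r_1(j+1)$, as required.

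Now let $i$ be the last index in $[j_0,j]$ with $\rho_i>r_2$, or $i=j_0$ if there is none. Then (9) gives $\ell_j\ge r_2(j-j_0)-o(j)$. ∎

**Theorem 1.** *There is a constant $C(\omega)$, independent of $m$, $p$ and $R^0$, with the following property. For every equilibrium and almost every $\omega$, $P_\omega$-almost surely on the event $\bar R^t\to\omega$,*
$$\text{either}\quad\liminf\phi_t\ge1-\frac{C(\omega)}{\sqrt m}\qquad\text{or}\quad\limsup\phi_t\le\frac{C(\omega)}{m^{1-1/N}}.$$
*If the equilibrium uses only honest and pooled rounds, this holds for every $\omega$, without the convergence condition.*

*Proof.* By enlarging $C(\omega)$ we may assume that $m$ is large. We may also assume that there are infinitely many honest rounds, since otherwise $\phi_t\to0$.

*Step 1: eventually every round is honest or pooled.* The honest rounds determine $\omega$. Martingale convergence under the prior therefore gives $\Pr[b|a]\to\omega_b$, almost surely for almost every $\omega$.

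Suppose a map $s$ is used infinitely often, and let $c\ne d$ be in its image. Agents who report $c$ weakly prefer it to $d$, and conversely. Since $\bar R^t\to\omega$, the two inequalities give in the limit
$$\omega(s^{-1}(c))\,\omega_d=\omega(s^{-1}(d))\,\omega_c. \tag{10}$$
If $s$ is neither constant nor the identity, we can choose such a pair with $s^{-1}(c)\ne\{c\}$. Then (10) is not a polynomial identity, because $\omega_c$ does not divide its left side. It is homogeneous, so it holds only on a null subset of $\Delta$. We discard these finitely many null sets.

There are countably many finite histories, and the posterior after each is again positive and continuously differentiable. Restarting the poll from each of them, it suffices to treat the case in which all $\ell_j$ are finite.

*Step 2: the gap.* For given $r_1,r_2,G$, let $B_j$ be the union of the events $E(j,\ell)$ over all $\ell$ with
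$$\ell_{j-1}\le\ell<\ell_{j-1}+G,\qquad r_1j\le\ell\le r_2j.$$
By Lemma 3, we may apply Lemma 4 whenever $G$ times the bound (5) is at most $1/2$ throughout $[r_1,r_2]$. We do so twice.

- Take $r_1=K/\sqrt m$, $r_2=1/2$ and $G=1$. The bound (5) is at most $C_0(4/K)^{N-1}$, which is at most $1/2$ for a suitable $K=K(\omega)$.
- Take $r_1=1/4$, $G=\lfloor c\Lambda\rfloor$ and $r_2=G/2$, with $c\le1$. Since $m^{-1/2}\le\Lambda/m$ and $(\Lambda/m)^{N-1}=1/\Lambda$, the bound (5) is at most $C_010^{N-1}/\Lambda$. A small $c=c(\omega)$ suffices.

Thus $\limsup\rho_j>K/\sqrt m$ implies $\liminf\rho_j\ge1/2$, which implies $\liminf\rho_j\ge\lfloor c\Lambda\rfloor/2$. Now use (4). ∎

The first alternative can occur. If the prior is Dirichlet with parameter $\alpha$ and every $R^0_a-\alpha_a$ lies in $(0,1)$, honesty is strict forever. But the principal cannot choose $R^0$ this way without information about the prior.

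### 4.2 Early lies persist

We now show that a poll which lies early is very unlikely to reach the first alternative. Here we allow every weakly helpful equilibrium, including those that merge only some of the answers. The reason is that merged reports add more weight to the histogram than they add to the evidence. This mismatch makes two consecutive honest rounds improbable.

**Theorem 2.** *Fix $p$, $R^0$, $\omega$ and $t_0\ge2$. As $m\to\infty$, uniformly over weakly helpful equilibria, the following holds with $P_\omega$-probability tending to one. If one of the first $t_0$ rounds is not honest, then $\phi_t\le1-1/(2t_0)$ for all $t\ge t_0$.*

*Proof.* Put $\kappa=1/t_0$ and $T=mt$. Constants in this proof may depend on $p,R^0,\omega,t_0$, but not on $m$, $t$ or the equilibrium.

Let $t_s$ be the number of rounds among the first $t$ that use the map $s$. Consider the event that, for all $t,s,a$, the number of agents with opinion $a$ in those rounds is within $\varepsilon T$ of $mt_s\omega_a$. By Azuma's inequality it fails with probability at most $\sum_t2N^{N+1}e^{-\varepsilon^2mt/2}=o(1)$. Steps 1 and 3 take place on this event, for a small fixed $\varepsilon$.

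*Step 1: a necessary condition for honesty.* Each report reveals a set $S$ that contains the opinion of its author. Let $x_S$ count the reports that reveal $S$ in the first $t$ rounds. The log-likelihood is $f(w)=\sum_Sx_S\log w(S)$.

Suppose $\phi_t\ge1/2$. Then $x_{\{a\}}\ge\omega_{\min}T/4$ for every $a$, so the Hessian of $f$ is at most $-cT$ times the identity on $\Delta$. Also $\partial_af(\omega)=T+O(\varepsilon T)$ for every $a$. The maximizer $\hat w$ of $f$ on $\Delta$ is therefore within $O(\varepsilon)$ of $\omega$.

For $\zeta$ tangent to $\Delta$, put $g(\zeta)=p(\hat w+\zeta)e^{f(\hat w+\zeta)-f(\hat w)}$. Everywhere, $g(\zeta)\le p(\hat w+\zeta)e^{-cT\|\zeta\|^2}$. On a small fixed ball around zero, $p(\hat w+\cdot)$ is Lipschitz and bounded below, and the second and third derivatives of $f$ are $O(T)$. On that ball,
$$g(\zeta)\ge ce^{-CT\|\zeta\|^2},\qquad |g(\zeta)-g(-\zeta)|\le C\big(\|\zeta\|+T\|\zeta\|^3\big)e^{-cT\|\zeta\|^2}.$$
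Integrating shows that the posterior mean is $\hat w+O(1/T)$ and the posterior variance is $O(1/T)$. Hence $\Pr[a|a]=\hat w_a+O(1/T)$.

If round $t+1$ is honest, (2) now gives $\bar R=\hat w+O(1/T)$. The first-order condition for $\hat w$ is $\sum_{S\ni a}x_S\hat w_a/\hat w(S)=T\hat w_a$. Substituting $\bar R$ for $\hat w$, and using $T\bar R_a=R_a+O(1)$, we obtain $|\Phi_a|\le C_1$ for all $a$, where
$$\Phi_a=x_{\{a\}}-R_a+\sum_{S\ni a,\ |S|\ge2}x_S\frac{R_a}{R(S)}.$$

Let $Q=\sum_{|S|\ge2}x_S$. A map that is not onto merges two opinions. So if $\phi_t\le1-\kappa/2$, then $Q\ge\kappa\omega_{\min}T/4$.

*Step 2: the condition is unlikely to hold after an honest round.* Let $F_t$ be the event that round $t$ is honest and that, at its end, $Q\ge\kappa\omega_{\min}T/4$ and all $|\Phi_a|\le C_1$.

An honest round changes neither $x_{\{a\}}-R_a$ nor any $x_S$ with $|S|\ge2$. Before the round, we can therefore choose $a\ne b$ with $\sum_{S\supseteq\{a,b\}}x_S\ge Q/N^2$. Condition on the counts of all other answers in the round.

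Moving one report from $b$ to $a$ decreases no term of the sum in $\Phi_a$. It increases each term with $b\in S$ by at least $x_S/|R|$. For $m\ge|R^0|$ we have $|R|\le2T$, so $\Phi_a$ increases by at least a positive constant. Only boundedly many values of the count of $a$ are thus compatible with $F_t$.

This count is conditionally binomial. If it has $M$ trials, its largest atom is $O((1+M)^{-1/2})$. Averaging over $M$, the probability of $F_t$ given the past is at most $\pi=C/\sqrt m$.

The probability that, for some $t$, more than $\kappa t/2$ of $F_1,\dots,F_t$ occur is therefore at most $\sum_{t\ge1}(2\pi^{\kappa/2})^t=o(1)$. We exclude this event too.

*Step 3: counting.* Let $d_t$ be the number of dishonest rounds up to time $t$, so that $d_{t_0}\ge\kappa t_0$. Suppose $d_i\ge\kappa i/2$ for all $i\in[t_0,t]$. Let $i$ be the last index in this interval with $d_i\ge\kappa i$.

For $i<i'\le t$ we have $1/2\le\phi_{i'}\le1-\kappa/2$. By Step 1, rounds $i'$ and $i'+1$ can both be honest only if $F_{i'}$ occurs. So at least $t-i-\kappa t/2$ of these pairs contain a dishonest round. Each round belongs to at most two pairs, and hence
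$$d_{t+1}\ge\kappa i+\frac{t-i}2-\frac{\kappa t}4\ge\frac{3\kappa t}4\ge\frac{\kappa(t+1)}2 .$$
The theorem follows by induction. ∎

For large $m$, this conclusion rules out the first alternative of Theorem 1.

**Corollary 1.** *Fix $p$, $R^0$ and $t_0\ge2$. For each $m$, fix an accurate, weakly helpful equilibrium. For almost every $\omega$, as $m\to\infty$,*
$$P_\omega\Big(\text{one of the first }t_0\text{ rounds is dishonest, and }\ \limsup_t\phi_t>\frac{C(\omega)}{m^{1-1/N}}\Big)\to0 .$$

If $R^0$ violates (1) under the prior, the first round is dishonest in every equilibrium. This is the situation for which helpful reporting was introduced.

### 4.3 Tightness

Modulo $m$, a run of corrective lies follows a straight line on a torus, and honesty resumes when the line enters a small box. Lattice arguments for such filling times are standard in dynamics [1, 2]. We use Khinchine's flatness theorem (see [7]): *there is a constant $f_N$ such that every convex body in $\mathbb R^N$ without integer points has a nonzero $h\in\mathbb Z^N$ for which $h\cdot z$ varies by at most $f_N$ over the body.*

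**Theorem 3.** *Let the agents use the corrective strategy, and let $m\ge m_0(\omega)$.*

*(i) For every $\omega$, almost surely $\liminf\phi_t\ge\omega_{\min}/(8m)$.*

*(ii) For every $K\ge1$ and every $m$, there is a set of profiles of relative volume at most $C_N/K$ outside which, almost surely,*
$$\liminf\phi_t\ge\frac1{\max(8K,\,16/\omega_{\min})\;m^{1-1/N}}.$$

*Proof.* Suppose that every point of $\mathbb R^N/\mathbb Z^N$ is within $\delta$, in the maximum norm, of the segment $\{s\omega:0\le s\le L\}$. Put $B=\max(8L,16m\delta/\omega_{\min},2)$. We first show that $\liminf\phi_t\ge1/B$.

Let $\psi_j=\max_aR_a/v_a$ at the start of honest round $j+1$. Put
$$\tilde\psi=\max(\psi_{j-1},B),\qquad \xi_j=\min_a\frac{y_{j,a}}{2m\omega_a}.$$
The $\xi_j$ are independent and identically distributed in $[0,1/2]$. Choose $m_0(\omega)\ge16$ so that their mean exceeds $1/4$.

By (3), honest round $j$ increases $v_a$ by $y_{j,a}+o(1)$, and $v_a\sim jm\omega_a$. Since $\tilde\psi\ge2$, just after that round we have $R_a\le\tilde\psi\,(v_a-y_{j,a}/2+o(1))$. For large $j$ it follows that
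$$\max_a\frac{R_a}{v_a}\le\lambda_0:=\tilde\psi\Big(1-\frac{\xi_j-1/16}{j}\Big),\qquad\lambda_0\ge B/2.$$

Let $n=jm$. Choose $s\in[0,L]$ so that $(R-\lambda_0v)/m-s\omega$ lies in $[\delta,3\delta]^N+\mathbb Z^N$, and set $\lambda=\lambda_0+s/j$. Since $v/n\to\omega$, for large $j$ we have
$$(R-\lambda v)/m\in[0,4\delta]^N+\mathbb Z^N.$$
Let $R'_a$ be the smallest element of $R_a+m\mathbb Z$ that is at least $\lambda v_a$. Then $R'\ge R$ and
$$\lambda v_a\le R'_a\le\lambda v_a+4m\delta\le\lambda v_a(1+1/n).$$
By (1) and (3), honesty is strict at $R'$.

The pooling phase cannot pass $R'$. If the current histogram is at most $R'$ and differs from it, some ratio $R_a/v_a$ is below $\lambda$. The chosen answer $b$ then also has ratio below $\lambda$, so $R_b+m\le R'_b$. Using $s\le B/8$ and $m\ge16$, we obtain
$$\psi_j\le\lambda(1+1/n)\le\max(\psi_{j-1},B)\,e^{-(\xi_j-1/4)/j}. \tag{11}$$

The series $\sum_j(\xi_j-E\xi_j)/j$ converges almost surely. Thus $\sum_j(\xi_j-1/4)/j$ diverges to $+\infty$, and its sums over intervals starting at $i$ are at least $-o(1)$ as $i\to\infty$. The first fact and (11) show that $\psi_j\le B$ infinitely often. The second gives $\limsup\psi_j\le B$. Since $1+\rho_j\le|R|/n\le(1+o(1))\psi_j$, equation (4) yields $\liminf\phi_t\ge1/B$.

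For (i), take $L=0$ and $\delta=1/2$.

For (ii), take $L=K\Lambda$ and $\delta=m^{-1/N}$. If the covering assumption fails, some translate of $[0,L]\omega+[-\delta,\delta]^N$ has no integer point. The flatness theorem then gives a nonzero integer vector $h$ with
$$\|h\|_\infty\le f_N/(2\delta),\qquad|h\cdot\omega|\le f_N/L.$$
For fixed $h$, the cone from the origin over these profiles lies in the slab $\{z\in[0,1]^N:|h\cdot z|\le f_N/L\}$. Their relative volume is therefore $O(1/(L\|h\|_\infty))$. Summing over $h$ gives $O(1/(L\delta^{N-1}))=O(1/K)$, with constants depending only on $N$. ∎

Corollary 1 and part (ii) determine the order of $k$. For any $\eta>0$ and large $m$, outside an event of prior probability $\eta$, an early lie leaves the corrective strategy with an honest fraction within constant factors of $m^{-(1-1/N)}$. The constants do not depend on $m$.

Some profiles must be excluded in part (ii). At an exact tie between two answers, for example, the weaker bound (i) has the right order.

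**Theorem 4.** *Suppose $h\cdot\omega=0$ for a nonzero $h\in\mathbb Z^N$. For equilibria with only honest and pooled rounds, the second alternative of Theorem 1 can be replaced by $\limsup\phi_t\le C(\omega)/m$.*

*Proof.* We may assume that $m$ is large and that $\liminf\rho_j\ge1/2$. We apply Lemma 4 with $r_1=1/4$, $G=\lfloor cm\rfloor$ and $r_2=G/2$.

Suppose $\rho_j\in[r_1,r_2]$ and $\ell_j<\ell_{j-1}+G$. Let $D,\theta$ correspond to $(j,\ell_j)$, and let $D',\theta'$ correspond to $(j,\ell_{j-1})$. As $j\to\infty$, these quantities are bounded, $D$ is bounded away from zero, and $D-D'$ and $\theta-\theta'$ are $O(1/j)$.

By (6), $h\cdot x_j$ is within $20N|h|$ of $D\,h\cdot q+h\cdot\theta$. The law of large numbers gives $h\cdot x_j=o(j)$, so $h\cdot q=o(j)$. Consequently, for large $j$, the number $h\cdot x_j$ is within $21N|h|$ of $h\cdot\theta'+D'\mathbb Z$. This progression is known before $y_j$ is drawn.

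Let $B_j$ be this event, intersected with $1\le\ell_{j-1}\le r_2j$. The vector $h$ is not constant, so some $h_a-h_N$ is nonzero. Write $h\cdot y_j=h_Nm+\sum_{b<N}(h_b-h_N)y_{j,b}$, apply (7), and apply (8) to coordinate $a$. The conditional probability of $B_j$ is at most $C(m^{-1/2}+(r_2+1)/m)$, which is below $1/2$ for small $c$ and large $m$. Hence $\liminf\rho_j\ge G/2$. ∎

## 5. DISCOUNTING UNANIMOUS ROUNDS

The loss arises because a pooled round adds $m$ votes and no evidence. The principal cannot see strategies, but he can see unanimity. We therefore change one counting rule:

> If all reports of a round equal $b$, add $1/2$ to $R_b$ instead of $m$.

Payments are computed from the histogram as before. The agents can still recover the counts of each round from the published histograms. The corrective strategy remains a strict equilibrium, and the proof of Lemma 2 applies unchanged.

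**Theorem 5.** *Under this rule, for every $m\ge2$ and every $\omega$, the corrective strategy almost surely satisfies $\bar R^t\to\omega$ and*
$$\liminf\phi_t\ge\frac1{1+(2m-1)\sum_a\omega_a^m}.$$

*Proof.* We show that the histogram sheds its excess weight. Fix $\varepsilon\in(0,1)$. Let $x$ be the vector of all honest reports so far, with $n=|x|$, and put
$$\beta=x+\sigma,\qquad\vartheta=1-\frac\varepsilon4,\qquad\Psi=\max\Big(\frac1{1-\varepsilon},\ \max_a\frac{R_a}{\beta_a+\vartheta}\Big).$$
We claim that, for large $n$, each answer $b$ reported in a round satisfies
$$R_b^{\rm new}\le\Psi^{\rm old}\,(\beta_b^{\rm new}+\vartheta-\varepsilon/8). \tag{12}$$

In an honest round, $\beta_b$ increases by some $y_b\ge1$, and $R_b$ increases by at most $y_b\le\Psi(y_b-\varepsilon)$. This gives (12).

In a pooled round honesty is not strict, so some $a\ne c$ satisfy $R_c/\Pr[c|a]\le R_a/\Pr[a|a]$. By Lemma 1,
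$$\frac{R_c}{\beta_c+o(1)}\le\frac{R_a}{\beta_a+1+o(1)}\le\Psi.$$
By (3), the chosen answer $b$ has $R_b/v_b\le R_c/v_c\le\Psi$. Therefore
$$R_b+\tfrac12\le\Psi\Big(\beta_b+\tfrac12+\tfrac{1-\varepsilon}2+o(1)\Big),$$
which again gives (12).

Answers that are not reported keep their ratios, so $\Psi$ is eventually nonincreasing. Divide time into epochs, each ending as soon as every answer has been reported in one of its honest rounds. The numbers of honest rounds in the epochs are independent and identically distributed with finite mean. Hence $n=O(i)$ at the end of epoch $i$.

By (12), a late epoch either reduces $\Psi$ to $1/(1-\varepsilon)$ or multiplies it by at most $1-\varepsilon/(16n)$. The product of these factors is zero, so eventually $\Psi=1/(1-\varepsilon)$. As $\varepsilon$ was arbitrary, $|R|\le n+o(n)$.

Let $U_j$ count the unanimous rounds among the first $j$ honest ones. At the start of honest round $j+1$,
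$$|R|=|R^0|+jm-(m-\tfrac12)U_j+\ell_j/2.$$
Thus $\ell_j\le(2m-1)U_j+o(j)$. Since $U_j/j\to\sum_a\omega_a^m$, equation (4) completes the proof. ∎

## 6. NUMERICAL EXAMPLE

Take the example of [5], with three answers, a Dirichlet prior with parameter $(2,2,1)$, and $R^0=(1,1,1)$. Let $m=100$. For a Dirichlet posterior with parameter $\beta$, honesty is strict exactly when
$$\max_a\frac{R_a}{\beta_a+1}<\min_a\frac{R_a}{\beta_a}.$$
This fails in the first round. The corrective strategy pools five times and reaches $R=(201,201,101)$, so round six is honest.

Suppose its counts are $(47,35,18)$. Then $\beta=(49,37,19)$ and $R=(248,236,119)$. The criterion next holds at
$$R=(1348,1036,519),$$
after 23 further pooled rounds. For comparison, $m^{1-1/N}\approx21.5$.

With the rule of Section 5, two pooled rounds give $R=(1.5,1.5,1)$, and round three is honest. The same counts then give $R=(48.5,36.5,19)$, where honesty is immediately strict again. At $\omega=(0.45,0.35,0.2)$, Theorem 5 bounds the long-run fraction of dishonest rounds by $10^{-30}$.

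## 7. DISCUSSION

The size of a round looks like an administrative choice, but it can govern the statistical efficiency of the poll. After an early lie, the corrective strategy typically obtains only about $m^{1/N}$ informative reports per round of $m$ agents. The remaining reports are paid for as well.

Our results cover symmetric pure strategies, which include all symmetric strict equilibria. We do not treat mixed strategies or priors without a smooth positive density. The constants in Section 4 depend on the true profile, and those theorems are informative only for large rounds. The behavior of rounds of two or three agents under the original counting rule remains open.

Theorem 5 exhibits a good equilibrium, but does not remove the others. Permanent pooling remains possible, as in [5]. The new rule also has a small cost, since an honest round that happens to be unanimous is undercounted. This is the source of the term $\sum_a\omega_a^m$.

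## 8. CONCLUSION

Helpful lies can make a poll converge while leaving it permanently inefficient. For smooth positive priors, large rounds and almost every profile, one early lie is very likely to limit an accurate helpful equilibrium in symmetric pure strategies to an honest fraction $O(m^{-(1-1/N)})$. This order is attained for most profiles. Counting a unanimous round as half a vote requires no knowledge of the prior, and supports a strict equilibrium that is honest in all but an exponentially small fraction of the rounds.
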